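# Measuring a Theoretical Limitation of Self-Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Hahn showed that one input symbol moves the output of a transformer encoder by only $O(1/n)$. Chiang and Cholak showed that transformers can nevertheless recognize FIRST and PARITY, with logits of order $1/n$ and $1/n^2$. We ask how fast confidence must decay on a given language, allowing any fixed depth and width, real weights, and arbitrary bounded positional encodings. We assign a computable *rank* to every regular language with a blank (neutral) symbol and prove three results. First, for a star-free language of rank $r$, the optimal margin decays with exponent exactly $r$. Every positive integer occurs, and infinite rank forces margin $\exp(-n^{\Omega(1)})$. Second, multiplying attention logits by $\log n$ lowers each of these finite exponents by exactly one. Third, every transformer for PARITY has margin at most $\mathrm{polylog}(n)/n^2$, with or without this scaling. So Chiang and Cholak's two-layer construction is optimal at all depths, up to logarithmic factors.

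## 1 Introduction

A transformer can classify every string correctly and still be hardly more confident than a coin flip. Hahn (2020, Lemma 5) showed that changing one of $n$ input symbols changes the output of a soft-attention encoder by $O(1/n)$. So whenever one symbol can decide membership, the *margin*, or smallest absolute value of the output logit, tends to zero. Chiang and Cholak (2022) showed that this is compatible with perfect accuracy. They built transformers for

$$\textsf{FIRST}=1\{0,1\}^*,\qquad \textsf{PARITY}=\{w\in\{0,1\}^*:\textstyle\sum_i w_i\text{ is odd}\}$$

with margins $\Theta(n^{-1})$ and $\Theta(n^{-2})$. They also showed that multiplying attention logits by $\log n$ gives FIRST a constant margin.

This leaves the size of the limitation unknown. Hahn's bound is the same for all languages. It does not say whether PARITY needs its extra factor of $n$, whether other languages are worse, or what scaling achieves beyond FIRST.

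We answer these questions by computing the *confidence exponent* of a language: the infimum of all $e$ such that some transformer recognizes it with margin $\Omega(n^{-e})$. Two further examples show the range of answers. In both, the input may contain blanks, which are ignored.

- $\textsf{CHAIN}_k$, over the letters $a_1,\dots,a_k$: the letter $a_1$ occurs exactly once, $a_2$ occurs exactly once after it, $a_3$ occurs exactly once after that $a_2$, and so on up to $a_k$.
- PADDED-FIRST, over the letters $0,1$: the first nonblank symbol is $1$.

| Confidence exponent | standard attention | logits scaled by $\log n$ |
|---|---|---|
| FIRST (known) | $1$ | $0$ |
| PARITY | $2$ | $2$ |
| $\textsf{CHAIN}_k$ | $k$ | $k-1$ |
| PADDED-FIRST | $\infty$ | $\infty$ |

First, we define a combinatorial rank for regular languages with a blank (§3). The exponent is finite exactly when the rank is, and for star-free languages the two are equal. The reason is that each factor of $n$ lost in margin pays for one *round* of summing over positions, where the summands may depend on earlier sums. We prove this by construction (§4) and by a lower bound that holds for any number of layers (§5).

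Second, for these star-free languages, log-length scaling saves exactly one factor of $n$. It never turns an infinite rank into an inverse-polynomial margin.

Third, PARITY has rank 1, so its second factor of $n$ needs another explanation. Hahn's lemma allows each symbol an influence of $O(1/n)$. We show that on some string, all the symbols that matter must *share* one such allowance, up to logarithmic factors (§6).

The lower bounds use no complexity conjectures and no bound on numerical precision.

## 2 Background

### 2.1 Notation

We write $\tilde O(f)$ for $O(f\log^c n)$, where $c$ is some constant. Constants may depend on the transformer and the language, but not on the input. All statements concern sufficiently large $n$. Logarithms are natural.

### 2.2 Transformers

We use the encoders of Chiang and Cholak (2022), which follow Vaswani et al. (2017). For $w\in\Sigma^*$, let $n=|w|+1$ and $w_0=\texttt{CLS}$. Position $i$ starts with the vector $\mathrm{WE}(w_i)+\mathrm{PE}(i,n)$, where PE is an **arbitrary bounded function**.

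A fixed number of layers follow. They have unmasked multi-head softmax attention, ReLU feedforward networks, and residual connections. Layer normalization is either absent or uses a constant $\epsilon>0$. The parameters are real numbers independent of $n$. A *scaled* transformer multiplies all attention logits by $\log n$.

The output logit $s(w)$ is an affine function of the final vector at position 0, and $w$ is accepted iff $s(w)>0$. The transformer recognizes $L$ *with margin* $\gamma(n)>0$ if $s(w)\ge\gamma(n)$ for $w\in L$ and $s(w)\le-\gamma(n)$ for $w\notin L$. At a small margin $\gamma$, the cross-entropy is $1-\Theta(\gamma)$ bits. Define

$$e(L)=\inf\{e\ge0:\text{some unscaled transformer recognizes $L$ with margin }\Omega(n^{-e})\},$$

and define $e_{\log}(L)$ likewise for scaled transformers.

### 2.3 Regular languages

Write $u\equiv v$ if $PuQ\in L\Leftrightarrow PvQ\in L$ for all strings $P,Q$. For regular $L$, this congruence has a finite number $M$ of classes. By Schützenberger's (1965) theorem, $L$ is star-free iff every string $y$ satisfies $y^j\equiv y^{j+1}$ for all large $j$.

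A symbol $\square$ is a *blank* if it is congruent to the empty string. For example, $0$ is a blank for PARITY. We call the other symbols *letters*, write $A$ for the set of letters, and write $\overline X$ for the string $X$ with its blanks deleted.

From now on, $L$ is a regular language with a blank, $L\notin\{\emptyset,\Sigma^*\}$, and $t=2M$.

## 3 Rank

A move swaps two adjacent letters inside several layers of distractors. Formally, it is an unordered pair of strings in $A^*$.

- A **1-move** is a pair $\{PabQ,\ PbaQ\}$ in which the letter $a$ occurs at least $t$ times in $PQ$.
- A **$(k+1)$-move** is a pair $\{PuQ,\ PvQ\}$ in which $\{u,v\}$ is a $k$-move and every letter of $u$ occurs at least $t$ times in $PQ$.

Adding a common prefix and suffix to a $k$-move gives a $k$-move. In particular, every $(k+1)$-move is a $k$-move.

We say $L$ *notices* a move if it contains exactly one of the two strings. The **rank** of $L$ is the least $k\ge1$ such that $L$ notices no $k$-move, or $\infty$ if there is no such $k$.

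**Theorem 1.** *Let $L$ have rank $r$.*

*(a) If $r=\infty$, every transformer for $L$, scaled or not, has margin at most $\exp(-n^c)$ for some $c>0$.*

*(b) If $r<\infty$ and $L$ is star-free, then $e(L)=r$ and $e_{\log}(L)=r-1$.*

*(c) If $r<\infty$ and $L$ is not star-free, then*

$$\max(r,2)\le e(L)\le r+1,\qquad \max(r-1,2)\le e_{\log}(L)\le\max(r,2).$$

The upper bounds on exponents are Proposition 2. Part (a) and the lower bounds $r$ and $r-1$ follow from Proposition 7 when $r\ge2$. When $r=1$, Hahn's lemma gives $e(L)\ge1$, because replacing some blank by a letter changes membership. The lower bound 2 is Proposition 8.

**Examples.** PARITY notices no swap, so it has rank 1. PADDED-FIRST notices the $k$-move $\{10(01)^{tk},\,01(01)^{tk}\}$ for every $k$, so it has infinite rank.

The star-free language $\textsf{CHAIN}_k$ has rank $k$. For $k\ge2$, put $z_i=(a_{i+1}\cdots a_k)^t$. Swapping the last two letters of $z_1a_1\cdots z_{k-1}a_{k-1}a_k$ is a noticed $(k-1)$-move. Conversely, a $k$-move on a member of the language gives nested factors $S_0\supset\dots\supset S_{k-1}$, with the swap in $S_{k-1}$. By induction, $S_i$ avoids the first $i$ of the $k$ distinguished occurrences. The last two distinguished occurrences are adjacent and end the string. So the swap involves no distinguished occurrence and preserves membership.

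**Computability.** Let $R_k$ be the set of triples (class of $u$, class of $v$, letters of $u$) over all $k$-moves $\{u,v\}$. Tracking congruence classes and letter counts capped at $t$ computes $R_1$, and computes $R_{k+1}$ from $R_k$. Since $R_{k+1}\subseteq R_k$, the sequence stabilizes. So the rank can be computed from an automaton for $L$.

## 4 Exact Solutions

**Proposition 2.** *If $L$ notices no $k$-move, then $e(L)\le k+1$ and $e_{\log}(L)\le\max(k,2)$. If $L$ is also star-free, then $e(L)\le k$ and $e_{\log}(L)\le k-1$.*

The transformer spends $k-1$ rounds cutting the string into intervals and one round reading them. It uses no layer normalization. We give the unscaled construction here and the change for scaling in Appendix A.

### 4.1 Operations

Every new quantity gets a fresh coordinate. A nonnegative integer $y$ is *held at scale* $\lambda$ if a coordinate contains $\lambda y\le1$, where $\lambda\in(0,1]$ depends only on $n$. It is *global* if it is the same at all positions. The word embeddings hold the bits $[w_i=a]$ at scale 1.

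Feedforward networks compute min and max, and PE supplies any bounded function of $(i,n)$. This gives four operations.

**Test.** For an integer $\tau_i$ depending on $(i,n)$, the expression $\min(\lambda,\max(0,\lambda y-\lambda\tau_i+\lambda))$ holds the bit $[y\ge\tau_i]$ at scale $\lambda$. We may assume $0\le\lambda\tau_i\le2$. Boolean combinations of finitely many bits can be held at the smallest of their scales.

**Sum.** Let bits $b_i$ be held at scale $\lambda$, and let the integers $\phi_i\in[0,R]$ depend on $(i,n)$. Uniform attention over $\min(\lambda b_i,\lambda\phi_i/R)$ holds $\sum_i b_i\phi_i$ globally at scale $\lambda/(Rn)$.

**Table.** Take $c$ global integers at scales at least $\lambda$, and divide the range of each into at most $R$ intervals, where $R^c\le n$. Any function of the tuple of intervals, with values in $\{0,\dots,R\}$, can be held at a scale of at least $\lambda/(2R^{c+1})$. To do this, assign exactly $\lfloor n/R^c\rfloor$ positions to each tuple. Each tests whether its tuple is the right one, and we sum their table entries.

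**Residue.** For a global $y\in[0,n-1]$, position $i$ tests whether $y=i$. Summing over a residue class of positions tests $y$ modulo a constant, at scale $\lambda/n$. This is the idea of Chiang and Cholak's PARITY construction.

### 4.2 Moments

Fix a large constant $D$, and write positions with $D$ digits in base $q=\lceil n^{1/D}\rceil$. The exponents hidden in $q^{O(1)}$ will not depend on $D$, although the width and depth will.

For a set $T$ of at most $t|A|$ digit places, let $i_T$ be the number formed by those digits of $i$. Given an interval $S$ of positions, define

$$\mu(a,T,h)=\frac{\sum_{i\in S,\ w_i=a}(i_T)^h}{1+|\{i\in S:w_i=a\}|}\qquad(a\in A,\ 0\le h\le2t),$$

with $0^0=1$. Put $\delta=q^{-2t}/(t+2)^2$ and $R_0=q^{2t^2|A|}$, so that $(i_T)^h\le R_0$.

Suppose the bits $[i\in S]$ are held at scale $\lambda$. Sums give the numerators, which include the letter counts as the case $h=0$. Divide their ranges into $\{0\}$ and geometric intervals of ratio $1+\delta/(3R_0)$. There are $q^{O(1)}$ intervals, and any two inputs that give the same intervals have moments within $\delta$ of each other.

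For each $T$ there are only $(2t+1)|A|$ numerators. So when $D$ is large, we can apply any tables with outputs at most $q^{O(1)}$ to them, obtaining results at scale $\lambda/(nq^{O(1)})$. We call this one *round*.

### 4.3 Cutting an interval

One round can partition $S$ into a constant number of intervals, possibly empty, such that each interval $S'$ with more than one position satisfies

$$\text{every letter occurring in }S'\text{ occurs at least $t$ times in }S\setminus S'.\tag{1}$$

Fix a digit place $j$ and a letter $a$. Choose any multiset of digits consistent with the observed intervals for $T=\{j\}$. By Carathéodory's theorem for cones, some nonnegative measure $\nu_a$ on $\{0,\dots,q-1\}$ with at most $2t+1$ atoms has the same $2t+1$ normalized moments as that multiset. So the $h$th moment of $\nu_a$ is within $\delta$ of $\mu(a,\{j\},h)$.

Let $V_j$ contain $0$, $q-1$, and the atoms of all the $\nu_a$, padded to exactly $(2t+1)|A|+2$ digits. Tables output its elements in increasing order.

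Let $\alpha<\beta$ be consecutive elements of $V_j$. We claim that if some $a$ in $S$ has its $j$th digit in the gap $(\alpha,\beta)$, then at least $t$ of the $a$'s in $S$ have their $j$th digits outside it. Otherwise, let $y_1,\dots,y_c$ be the outside digits, with $c<t$, and put

$$g(y)=(y-\alpha)(\beta-y)\prod_{l=1}^c(y-y_l)^2.$$

Since $g\le0$ on $V_j$, we have $\int g\,d\nu_a\le0$. But $g$ is zero at the outside occurrences and at least 1 at the inside ones. So its sum over occurrences, divided by one plus their number, is at least $1/(t+1)$. On the other hand, $g$ has degree at most $2t$, and its absolute coefficients sum to at most $q^{2t}$. The two quantities therefore differ by at most $\delta q^{2t}<1/(t+1)$, a contradiction.

Now partition $S$. A position whose $j$th digit lies in $V_j$ for every $j$ forms a singleton. For any other position, let $j$ be its first place with a digit outside $V_j$. Group it with the positions of $S$ that have the same first $j-1$ digits and a $j$th digit in the same gap.

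These groups are intervals, and the claim gives (1). We index them by the ranks of their digits and gaps in the $V_j$, which also fixes their left-to-right order. Tests compute the membership bits of each interval with no further loss of scale.

### 4.4 Reading an interval

Call a letter *rare* in $S$ if it occurs there at most $t$ times, and *frequent* otherwise. One round finds the frequent letters and the subsequence formed by the rare ones.

Knowing the moments within $\delta$ determines each letter count capped at $t+1$. For a rare letter it then determines the integer power sums exactly, and so the multiset of values $i_T$, by Newton's identities. Thus for each $T$, tables can output:

- the number $N(T)$ of distinct values $i_T$ among the rare occurrences;
- the string obtained by sorting those occurrences by $i_T$, breaking ties alphabetically.

Altogether this is a constant number of bits.

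These bits determine the true order. Start with $T=\emptyset$, scan the places from the most significant, and add a place whenever it increases $N(T)$. There are at most $t|A|$ rare occurrences, so every set examined is small enough. After place $j$, two rare occurrences agree on $T$ iff they agree on their first $j$ digits. Hence the final $T$ contains the first differing place of every pair, and sorting by $i_T$ gives the true order.

### 4.5 Deciding membership

Cut the whole string, cut each resulting interval, and continue for $k-1$ rounds. Then read all the final intervals.

By (1), swapping a frequent letter of a final interval with a different neighboring letter in that interval is a $k$-move on $\overline w$. Such swaps preserve the letter counts of all intervals, so they can be repeated. Without changing membership, we may therefore rewrite each final interval as its rare subsequence followed by powers $a^{m_a}$ of its frequent letters, in alphabetical order.

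Since $m_a>M$, the class of $a^{m_a}$ depends only on $m_a$ modulo a constant. If $L$ is star-free, it does not depend on $m_a$ at all. In that case membership is a Boolean function of the bits already computed. Holding it as a bit $b$ at scale $\lambda$, we output $\lambda(2b-1)$, which has margin $n^{-k}q^{-O(1)}$.

For other languages, we also take the residues of the counts from the last round, at the cost of one more factor of $n$. Letting $D\to\infty$ proves the unscaled bounds of Proposition 2.

## 5 The Cost of a Round

### 5.1 Steps and probes

Using extra coordinates, we can write any transformer as a constant number of *steps* on $\mathbb R^d$. There are three kinds:

1. a smooth position-wise map (an affine map or layer normalization);
2. a ReLU on one coordinate;
3. a single attention head, which adds to the *query* $z$ the vector

$$o=\sum_i\alpha_i\mathbf Vz_i,\qquad\alpha_i=\frac{\exp(z^\top\mathbf Wz_i)}{\sum_l\exp(z^\top\mathbf Wz_l)}.$$

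We call the current vectors $z_i$ the *keys*. With or without scaling, $\|\mathbf V\|=O(1)$ and $\|\mathbf W\|=O(\log n)$. The last step writes the output logit to a coordinate.

A *probe* $p=(i,\sigma)$ is an imaginary token with input vector $\mathrm{WE}(\sigma)+\mathrm{PE}(i,n)$. It attends to a string $x$, but nothing attends to it. Let $f_x^\ell(p)$ be its vector after step $\ell$, so the actual vector at position $i$ is $f^\ell_x(i,x_i)$. Let $\|f_x-f_y\|$ be the maximum distance over all steps and probes.

Attention takes convex combinations, so all these vectors lie in a ball $\mathcal B$ independent of $n$. Attention logits on $\mathcal B$ are therefore $O(\log n)$. Differentiating gives

$$\|\partial o/\partial z\|=\tilde O(1),\qquad\|\partial o/\partial z_i\|=\tilde O(\alpha_i).\tag{2}$$

In particular, moving the query and every key by at most $\eta$ moves $o$ by $\tilde O(\eta)$.

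The *weight* of position $i$ in $x$ is the largest $\alpha_i$ over all attention steps and all queries in $\mathcal B$. Without scaling, every weight is $O(1/n)$. Part (a) below is a form of Hahn's lemma.

**Lemma 3.** *(a) If $x$ and $y$ differ at one position $j\ne0$, which has weight at most $\omega$ in both, then $\|f_x-f_y\|=\tilde O(\omega)$.*

*(b) Positions $1,\dots,n-1$ can be divided into $\tilde O(1)$ **cells**, independent of the string, so that if $g$ positions in one cell carry the same symbol, each has weight at most $3/g$.*

*Proof.* (a) Deleting key $j$ changes an attention output by $O(\omega)$ in either string. Apply (2) to the remaining keys and induct on steps.

(b) By (2), $f_x^\ell(p)$ is an $\tilde O(1)$-Lipschitz function of the input vector of $p$. Divide the range of PE into $\tilde O(1)$ sufficiently small cubes. Then positions with the same cube and symbol always receive logits within 1 of each other. ∎

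### 5.2 From transformers to sums

A *sum query of size $b$* on $\Sigma^m$ is a map $X\mapsto\sum_i\phi_i(X_i)$, where the $\phi_i$ are arbitrary maps into an abelian group of order at most $2^b$. A *$k$-round protocol* asks $k$ such queries, choosing each after seeing the earlier answers. The answers form its *transcript*.

**Lemma 4.** *Fix the symbols outside a set $I\not\ni0$ of positions, and let the symbols in $I$ range over a subalphabet. There are protocols on these strings with the following properties. Their size bounds do not depend on $I$.*

*(a) For any $\tau\in(0,1)$, there is a protocol with $O(1)$ rounds and size $(\log(n/\tau))^{O(1)}$ in which equal transcripts imply $\|f_x-f_y\|\le\tau$.*

*(b) Suppose $|I|=\tilde O(1)$ and positions in $I$ always have weight $\tilde O(1/n)$. For any constant $k$, there is a $k$-round protocol of size $\tilde O(1)$ in which equal transcripts imply $\|f_x-f_y\|=\tilde O(n^{-k-1})$.*

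*Proof.* In (b), take $\tau=n^{-k}$. In each round, choose a string $x^\circ$ consistent with the answers so far. For an attention step $\ell$ and $i\in I$, call $f_{x^\circ}^{\ell-1}(i,x_i)$ the *stale key* at $i$. It depends on the unknown $x$ only through $x_i$.

For every attention step, ask for the sums over $I$ of all monomials of degree $O(\log(n/\tau))$ in the stale keys. Round each summand to a multiple of $(\tau/n)^C$, for a large constant $C$. There are $O(\log(n/\tau))^d$ sums of $O(\log(n/\tau))$ bits each, so together they form one sum query of the stated size.

For any query in $\mathcal B$, a Taylor polynomial of this degree approximates $\exp(z^\top\mathbf W\zeta)$ for $\zeta\in\mathcal B$ to within $(\tau/n)^C$. Its absolute coefficients sum to $n^{O(1)}$. Attention denominators are at least $n^{-O(1)}$. Hence exchanging two lists of stale keys that give the same answer changes an attention output by at most $\tau/n$.

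Let $\Delta_r^\ell$ be the largest value of $|f_x^\ell(p)-f_y^\ell(p)|$ over probes $p$ and strings $x,y$ with the same first $r$ answers. Then $\Delta_r^0=0$. Given strings with the same first $r+1$ answers, pass from an attention computation in $x$ to the one in $y$ in four stages:

1. Replace the keys of $x$ in $I$ by their stale keys.
2. Exchange these for the stale keys of $y$.
3. Replace the query and the keys outside $I$ by those of $y$.
4. Replace the stale keys of $y$ by its true keys.

By (2),

$$\Delta_{r+1}^\ell=\tilde O\big(\Delta_{r+1}^{\ell-1}+\omega\,\Delta_r^{\ell-1}+\tau/n\big)\tag{3}$$

with $\omega=1$. Position-wise steps satisfy (3) too, since they are Lipschitz. Induction gives $\Delta_r^\ell=\tilde O(\tau/n)$ for $r\ge\ell$, which proves (a).

In (b), Lemma 3(a) gives $\Delta_r^\ell\le\Delta_0^\ell=\tilde O(1/n)$. So throughout stages 1 and 4, the attention weights stay within a constant factor of their true values. The keys being moved have total weight $\tilde O(1/n)$, so (3) holds with $\omega=1/n$. Induction gives $\Delta_r^\ell=\tilde O(n^{-r-1})$ for all $\ell$ and all $r\le k$. ∎

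### 5.3 Hiding a move

We next show that $k$ rounds cannot detect a $k$-move.

We will need to *pump* contexts. If $a$ occurs at least $t$ times in $PQ$, then one of $P,Q$ contains at least $M$ copies of it. Among the prefixes of that string that are empty or end in $a$, two are congruent, say $R\equiv Ry_a$. The string $y_a$ contains $a$, and any power of it can be inserted after $R$ without changing the class. This works for several letters at once, by making the insertions from right to left.

A *projection* is a map between strings of fixed lengths in which each output symbol depends on at most one input symbol. A sum query composed with a projection is a sum query of the same size.

**Lemma 5.** *Let every letter of a set $C$ occur at least $t$ times in $PQ$. For all integers $m,b\ge2$, there are pumped strings $P'\equiv P$, $Q'\equiv Q$ and a length $m'\le(mb)^{O(1)}$ with the following property. For every sum query $\Phi$ of size $b$ on $\Sigma^{m'}$, some projection $\pi:\Sigma^m\to\Sigma^{m'}$ satisfies*

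$$\overline{\pi(X)}=P'\,\overline X\,Q',\qquad\Phi(\pi(X))=\text{const}+\sum_{i=1}^m\phi_i(X_i),$$

*where $\phi_i(\square)=0$, and $\phi_i(a)$ is independent of $i$ for each $a\in C$.*

*Proof.* First we treat one letter $a$, by attaching on the left a string $W$ with at least $mb$ copies of $a$. Lay out $mb+1$ blocks of length $m$, each preceded by a space of length $|W|$. Subtract constants so that blanks contribute zero to $\Phi$. Let $\phi_{j,i}$ be the summand at offset $i$ of block $j$, and put

$$g_{j,i}=\phi_{j,i}(a)-\phi_{j,1}(a).$$

Scan the blocks from left to right, maintaining disjoint sets of blocks $D_1,\dots,D_m$, initially empty. We require that for each $i$, all subsets $E\subseteq D_i$ have different sums $\sum_{j\in E}g_{j,i}$. Add the current block to some $D_i$ if this preserves the requirement, and otherwise stop.

Since $|D_i|\le b$, we stop at some block $J\le mb+1$. Then for every $i$ there are $E_i,E_i'\subseteq D_i$ with

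$$g_{J,i}+\sum_{j\in E_i}g_{j,i}=\sum_{j\in E_i'}g_{j,i}.\tag{4}$$

Define $\pi(X)$ as follows.

- Write $X$ in block $J$.
- Put a single $a$ in each block $j\in D_i$. It goes at offset $i$ if $X_i=a$ and $j\in E_i$, or if $X_i\ne a$ and $j\in E_i'$. Otherwise it goes at offset 1.
- Factor $W=W_1aW_2a\cdots aW_J$, and write $W_j$ in the space before block $j$.
- Leave everything else blank.

This is a projection with $\overline{\pi(X)}=W\overline X$. By (4), changing $X_i$ from a blank to $a$ adds $\phi_{J,i}(a)-g_{J,i}=\phi_{J,1}(a)$, whatever $i$ is. Any other letter $c$ contributes $\phi_{J,i}(c)$. So a letter whose contribution was already independent of position keeps that property. Attaching $W$ on the right is symmetric.

In general, build the context outward from $X$ in constantly many stages. Each stage attaches either a fixed factor of $P$ or $Q$, or a power $y_a^{\hat mb}$ for some $a\in C$, where $\hat m$ is the current length. Use the layout above for the powers. Each stage increases the length polynomially, independently of $\Phi$. Given $\Phi$, choose the projections from the outermost stage inward, and compose them. ∎

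**Lemma 6.** *Let $\{u,v\}$ be a $k$-move and $b\ge2$. There are a length $m\le b^{O(1)}$ and strings $u'\equiv u$, $v'\equiv v$ with the following properties. The strings use only letters of $u$ and are permutations of each other. Every $k$-round protocol of size $b$ on $\Sigma^m$ has equal transcripts on some $X,Y$ with $\overline X=u'$ and $\overline Y=v'$.*

*Proof.* For a 1-move $\{PacQ,PcaQ\}$ with at least $t$ copies of $a$ in $PQ$, apply Lemma 5 with $C=\{a\}$ and inner length 3. Take $X=\pi(ac\square)$ and $Y=\pi(\square ca)$.

For a $(k+1)$-move $\{PuQ,PvQ\}$, take $m,u',v'$ from the induction hypothesis for $\{u,v\}$. Apply Lemma 5 to the first query, with $C$ the letters of $u$. The first answer is then the same on all $\pi(X)$ with $\overline X\in\{u',v'\}$. The rounds that follow this answer, composed with $\pi$, form a $k$-round protocol on $\Sigma^m$. Apply the induction hypothesis to it. The required strings are $P'u'Q'$ and $P'v'Q'$. ∎

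### 5.4 Bounds on the margin

**Proposition 7.** *If $L$ notices a $k$-move, then every unscaled transformer for $L$ has margin $\tilde O(n^{-k-1})$, and every scaled transformer for $L$ has margin $\tilde O(n^{-k})$. If $L$ has infinite rank, each has margin at most $\exp(-n^c)$ for some $c>0$.*

*Proof.* **Unscaled.** Let $b=\tilde O(1)$ be the size in Lemma 4(b), and take $m=\tilde O(1)$ from Lemma 6. Let $I=\{1,\dots,m\}$, and make the remaining input symbols blank. The two lemmas give a member and a nonmember of $L$ whose logits differ by $\tilde O(n^{-k-1})$.

**Scaled, $k\ge2$.** Write the move as $\{PuQ,PvQ\}$, where $\{u,v\}$ is a $(k-1)$-move. Take $m=\tilde O(1)$ from Lemma 6 for this inner move. Choose the largest cell from Lemma 3, and let $g$ be a sufficiently small constant fraction of its size. Then $1/g=\tilde O(1/n)$.

Pump $P,Q$ by inserting $y_a^g$ for every letter $a$ of $u$. In successive positions of the cell, write the pumped $P$, then $m$ free positions, then the pumped $Q$. Leave all other input positions blank, including at least $g$ in this cell. Let the free positions range over the blank and the letters of $u$.

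By Lemma 3(b), the free positions have weight at most $3/g$. Lemmas 4(b) and 6, with $k-1$ rounds, give the bound $\tilde O(n^{-k})$.

**Scaled, $k=1$.** Write the move as $\{PacQ,PcaQ\}$, with at least $t$ copies of $a$ in $PQ$. Use the same layout, pumping only $a$. The changes $ac\square\to\square c\square\to\square ca$ affect positions of weight at most $3/g$. Lemma 3(a) gives the bound $\tilde O(1/n)$.

**Infinite rank.** Apply Lemma 4(a) with $\tau=\exp(-n^c)$. The protocol has a constant number $K$ of rounds and size $n^{O(c)}$. For a noticed $K$-move, Lemma 6 needs only $n^{O(c)}$ positions, which is less than $n$ for small $c$. So the margin is at most $\tau$. ∎

## 6 The Cost of Parity

**Proposition 8.** *Let $L$ be PARITY, or any other language of finite rank that is not star-free. Every transformer for $L$, scaled or not, has margin $\tilde O(n^{-2})$.*

Up to $\tilde O(n^{-2})$, the effect of flipping a symbol is a linear term plus corrections from ReLUs that switch on or off. We build a potential function in which all these corrections count positively. The linear terms can be described by few bits. An entropy argument then finds a string at which the corrections are small.

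### 6.1 An entropy inequality

Write $x^j$ for $x\in\{0,1\}^m$ with bit $j$ flipped. The next lemma adapts Austin's (2019) argument about Gibbs measures to a one-sided hypothesis.

**Lemma 9.** *Let $h:\{0,1\}^m\to\mathbb R$, and let $u:\{0,1\}^m\to[-1,1]^m$ take at most $N$ values. Suppose that $\eta\ge0$, $\kappa_j(x)\ge0$, and*

$$h(x^j)-h(x)\ge(1-2x_j)u_j(x)+\kappa_j(x)-\eta$$

*for all $x,j$. Then some $x$ has $\sum_j\kappa_j(x)\le4(\log N+m\eta)$.*

*Proof.* Draw $X$ with probability proportional to $\exp h(X)$, and put $\varphi(y)=\log(1+\exp y)$. By the chain rule, and because conditioning reduces entropy,

$$H(X)\ge\sum_jH(X_j\mid X_{-j})=\mathbb E\sum_j\varphi\big(h(X^j)-h(X)\big).$$

Let $\pi_v$ be the product distribution proportional to $\exp\langle v,x\rangle$. Since $\sum_x\pi_{u(x)}(x)\le N$, Gibbs' inequality gives

$$H(X)\le\log N-\mathbb E\log\pi_{u(X)}(X)=\log N+\mathbb E\sum_j\varphi\big((1-2X_j)u_j(X)\big).$$

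The function $\varphi$ is increasing and 1-Lipschitz, and $\varphi'\ge1/4$ on $[-1,\infty)$. So each summand in the first display exceeds its counterpart in the second by at least $\kappa_j(X)/4-\eta$. Hence $\mathbb E\sum_j\kappa_j(X)\le4(\log N+m\eta)$. ∎

### 6.2 A potential function

A *frame* fixes the symbols outside a set $I\not\ni0$ and offers two symbols, coded 0 and 1, at each position in $I$. We identify its strings with $x\in\{0,1\}^I$. A frame is *light* if there are numbers $\omega_i$, bounding the weight of position $i$ in all its strings, such that

$$\omega_0=1,\qquad\sum_i\omega_i=\tilde O(1),\qquad\omega_j=\omega=\tilde O(1/n)\ \text{ for all }j\in I.$$

Let $\kappa_j(x)=|s(x^j)|$ if the transformer classifies $x$ and $x^j$ differently, and let $\kappa_j(x)=0$ otherwise.

**Lemma 10.** *On a light frame there are a real function $U$ and a map $u$ with $2^{\tilde O(1)}$ values, such that $u_j(x)=\tilde O(1/n)$ and*

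$$U(x^j)-U(x)\ge(1-2x_j)u_j(x)+\kappa_j(x)-\tilde O(n^{-2}).$$

*Proof.* Append a ReLU step on the coordinate holding the output logit. Let $\mathcal R$ be the set of ReLU steps, and let $c_\ell$ be the coordinate that step $\ell\in\mathcal R$ acts on. For a list $v$ of vectors indexed by positions, put $\|v\|_\omega=\sum_i\omega_i|v_i|$.

**Expanding one flip.** Fix $x$ and $j\in I$. Let $p=(j,x_j)$ and $p'=(j,1-x_j)$, and put

$$\delta_i^\ell=f_{x^j}^\ell(i,x_i)-f_x^\ell(i,x_i).$$

Both terms use the old symbol, even when $i=j$. So Lemma 3(a) gives $\delta_i^\ell=\tilde O(1/n)$ for every $i$, and $\delta^0=0$. We claim that

$$\delta^\ell=J^\ell\delta^{\ell-1}+b^\ell+\xi^\ell+\tilde O(n^{-2})\tag{5}$$

in $\|\cdot\|_\omega$, where $J^\ell$ is a linear map of norm $\tilde O(1)$ that depends on $x$ but not on $j$. The term $b^\ell$ appears only at attention steps, and $\xi^\ell$ appears only at ReLU steps.

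At a smooth step, (5) is Taylor's theorem.

At a ReLU step, let $J^\ell$ use slope 1 where the input in $x$ is positive, and slope 0 elsewhere. The remainder $\xi_i^\ell$ lies in coordinate $c_\ell$. If the input changes from $y$ to $y'$, this remainder is $|y'|$ when exactly one of $y,y'$ is positive, and zero otherwise. In particular it is nonnegative, and at the final step $\|\xi^\ell\|_\omega\ge\kappa_j(x)$.

At an attention step, let $z_i$, $o_i$ and $Z_i$ be the query, output and softmax denominator at position $i$ in $x$. Appendix B verifies (5) with

$$b_i^\ell=\Gamma_i^\ell\big(f_x^{\ell-1}(p')\big)-\Gamma_i^\ell\big(f_x^{\ell-1}(p)\big)=\tilde O(1/n),\qquad\Gamma_i^\ell(\zeta)=\frac{\exp(z_i^\top\mathbf W\zeta)}{Z_i}(\mathbf V\zeta-o_i).\tag{6}$$

Define the linear part by $v^0=0$ and $v^\ell=J^\ell v^{\ell-1}+b^\ell$. Put $K_\ell=\|\xi^\ell\|_\omega$. Iterating (5) gives a bound $\Lambda=\tilde O(1)$, uniform in $x$ and $j$, such that

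$$\|\delta^\ell-v^\ell-\xi^\ell\|_\omega\le\Lambda\Big(n^{-2}+\sum_{l<\ell}K_l\Big).\tag{7}$$

**Defining the potential.** Working backward through $\mathcal R$, put $\theta_\ell=1+\Lambda\sum_{l\in\mathcal R,\ l>\ell}\theta_l$. These numbers are $\tilde O(1)$. Let

$$U(x)=\sum_{\ell\in\mathcal R}\theta_\ell\sum_i\omega_i\,f_x^\ell(i,x_i)_{c_\ell}.$$

The actual change at position $j$ is $\delta_j^\ell+f_{x^j}^\ell(p')-f_{x^j}^\ell(p)$. In its last two terms we can replace $f_{x^j}$ by $f_x$, at a cost of $\tilde O(n^{-2})$ after multiplying by $\omega$. So (7) gives

$$U(x^j)-U(x)\ge B_j(x)+\sum_{\ell\in\mathcal R}\theta_\ell\Big(K_\ell-\Lambda\sum_{l<\ell}K_l\Big)-\tilde O(n^{-2}),$$

where

$$B_j(x)=\sum_{\ell\in\mathcal R}\theta_\ell\Big(\sum_i\omega_iv_i^\ell+\omega f_x^\ell(p')-\omega f_x^\ell(p)\Big)_{c_\ell}=\tilde O(1/n).$$

By the choice of the $\theta_\ell$, the middle sum equals $\sum_\ell K_\ell$, which is at least $\kappa_j(x)$.

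**Counting the linear terms.** The $v^\ell$ are linear in the $b^\ell$, with coefficients independent of $j$. By (6), it follows that $B_j(x)=\psi_x(p')-\psi_x(p)$, where

$$\psi_x(\cdot)=\sum_{\ell\text{ attention}}G_\ell\big(f_x^{\ell-1}(\cdot)\big)+\omega\sum_{\ell\in\mathcal R}\theta_\ell f_x^\ell(\cdot)_{c_\ell},\qquad G_\ell=\sum_i\langle\beta_i^\ell,\Gamma_i^\ell\rangle.$$

Here the vectors $\beta_i^\ell$ depend only on $x$, and $\sum_i|\beta_i^\ell|=\tilde O(1)$. Thus $B_j(x)=(1-2x_j)u_j(x)$, with $u_j(x)=\psi_x(j,1)-\psi_x(j,0)$.

Each $G_\ell$ is $n^{O(1)}$-Lipschitz on $\mathcal B$. By Taylor expansion, it is within $n^{-2}$ on $\mathcal B$ of a polynomial in $d$ variables, of degree $O(\log n)$, with $O(\log n)$-bit coefficients. By Lemma 4(a), another $\tilde O(1)$ bits determine $f_x$ to any fixed inverse-polynomial accuracy.

So $\tilde O(1)$ bits determine all the $u_j(x)$ to within $O(n^{-2})$. Choose one representative string for each value of these bits, and replace $u(x)$ by its value at the representative. ∎

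Apply Lemma 9 to $h=nU/\Lambda'$, with $\Lambda'=\tilde O(1)$ large enough to put the rescaled $u_j$ in $[-1,1]$. Both $\log N$ and $m\eta$ are $\tilde O(1)$. So every light frame contains a string with

$$\sum_{j\in I}\kappa_j(x)=\tilde O(1/n).\tag{8}$$

Hahn's lemma bounds each term of this sum by $O(1/n)$, whereas (8) bounds the whole sum. Without scaling, every frame is light.

Given a constant number of light frames with the same $I$, we can add their potentials before applying Lemma 9. Then a single $x$ satisfies (8) in all of them.

### 6.3 Proof of Proposition 8

Let $L$ have finite rank $k$ and not be star-free. We first show that some letter $a$ has $a^M\not\equiv a^{M+1}$. For any $y\in A^*$, every adjacent swap after the prefix $y^{tk}$ of $y^{tk}y^j$ is a $k$-move, in any context. Repeating such swaps gives

$$y^{tk+j}\equiv y^{tk}\prod_{a\in A}a^{j|y|_a},$$

where $|y|_a$ is the number of $a$'s in $y$. If every letter had $a^M\equiv a^{M+1}$, this class would be constant for $j\ge M$, and $L$ would be star-free.

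So there are $a,P,Q$ such that membership of $Pa^jQ$ is a nonconstant function of $j$ with some period $\rho$. For PARITY, take $a=1$, empty $P,Q$, and $\rho=2$.

Choose the largest cell, and let $g$ be a quarter of its size, rounded down. For each $c=0,\dots,\rho-1$, define a frame by writing the following in successive positions of the cell: $P$, then $g$ free positions holding $\square$ or $a$, then $a^{g+c}$, then $Q$. All other input positions are blank.

These frames are light, by Lemma 3(b). Take $\omega=3/g$ at the free positions. At each fixed position $i\ne0$, let $\omega_i$ be 3 divided by the number of fixed positions with the same cell and symbol.

For every $x$ and $j$, flipping $j$ changes the number of $a$'s by one. This changes membership in at least one of the $\rho$ frames, and in that frame $\kappa_j(x)\ge\gamma$. Adding (8) over the frames gives $g\gamma=\tilde O(1/n)$. Since $1/g=\tilde O(1/n)$, we conclude that $\gamma=\tilde O(n^{-2})$. ∎

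## 7 Related Work

The closest results are those of Hahn (2020) and Chiang and Cholak (2022). Hahn and Rofin (2024) relate sensitivity to amplification by layer normalization, and Kövér et al. (2026) study which parameters achieve a constant margin. These works rest on bounds for the influence of a single symbol. To our knowledge, no regular language was previously known to have a finite confidence exponent above 1.

Kozachinskiy et al. (2026) and Hsu (2026) prove lower bounds for PARITY with one layer. Yang et al. (2025) prove a depth hierarchy for a fixed-precision causal model. Our hierarchy concerns margin, and extra depth does not collapse it. Dooley et al. (2026) bound the VC dimension of real-valued multi-layer transformers. They note, following Chen et al. (2024), that strong explicit lower bounds for unrestricted encoders face a barrier from circuit complexity. We avoid it by using bounded encodings of fixed dimension and measuring the margin. Some restriction of this kind is needed, since soft attention can simulate hard attention when the scaling or the encodings grow polynomially (Yang et al., 2024).

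Several of our tools come from elsewhere. Polynomial approximation of bounded attention was used by Alman and Song (2023). Round elimination goes back to Nisan and Wigderson (1993), and was developed for linear queries by Assadi et al. (2021) and Chakrabarti and Stoeckl (2021). The division of letters into rare and frequent appears in algebraic language theory (Amarilli and Paperman, 2023). The polynomial in §4.3 is a standard device from the moment problem. Lemma 9 follows the theory of low-complexity gradients of Eldan (2018) and Austin (2019).

## 8 Conclusion

Chiang and Cholak doubted that cross-entropy is a useful measure of expressivity, because layer normalization with $\epsilon=0$ can make it arbitrarily small. When $\epsilon>0$, its rate of decay turns out to distinguish infinitely many levels. For star-free languages with a blank, the rate is an integer computable from an automaton, and log-length scaling lowers it by one. PARITY has exponent 2 in both models.

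Three limits remain. For non-star-free languages of finite rank at least 2, we determine the exponents in general only to within 1. Our constructions use positional encodings designed for the language, and our lower bounds hide logarithmic powers that grow with depth and width. Finally, causal masks allow prefix sums, so they need a different analysis.

## Appendix A: The Scaled Construction

The construction of §4 uses only uniform attention, so it also works in a scaled transformer. We show that scaling lets its first round, where $S$ is the whole string, lose only a factor of $q^{O(1)}$.

**Computing the moments.** For each $(a,T,h)$, use a head with scaled logit $2\log n$ at CLS and at the $a$'s, and 0 elsewhere. Its value is $(i_T)^h/R_0$ at the $a$'s and 0 elsewhere. Its output $y\in[0,1]$ is within $1/n$ of $\mu(a,T,h)/R_0$.

Put $\eta=\delta/(3R_0)$, which exceeds $1/n$ when $D$ is large. Locating $y$ in a grid of spacing $\eta$ determines the moment to within $\delta$. These grid intervals can therefore replace the intervals of §4.2 as inputs to the tables.

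**Rounding.** For a grid point $\tau$, the expression $\min(\eta/4,\max(0,y-\tau))$ holds the bit $[y>\tau]$ at scale $\eta/4$, unless $y$ lies in the *bad interval* $[\tau,\tau+\eta/4]$. The distance from $y$ to the bad intervals is

$$\sum_\tau\max\big(0,\ \min(y-\tau-\eta/4,\ \tau+\eta-y)\big).$$

Only $O(1/\eta)$ grid points matter. Assign their terms to equally many positions and average. This computes the distance multiplied by a factor $\Omega(\eta)$. For at least one of the two grids $\eta\mathbb Z$ and $\eta(\mathbb Z+\frac12)$, the distance is at least $\eta/8$.

**Combining the grids.** There are constantly many outputs $y$. Run the rest of the construction in parallel for every assignment of the two grids to these outputs. For each run, let $v$ be the minimum of its computed distances and $s$ its logit. Output the sum over runs of $\max(-v,\min(v,s))$.

A run with $v=0$ contributes nothing. A run with $v>0$ performs every test exactly, so it contributes with the correct sign. Some run has $v=\Omega(\eta^2)=q^{-O(1)}$.

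Hence the margin for star-free $L$ is $n^{-(k-1)}q^{-O(1)}$. For general $L$ and $k\ge2$, the last round still supplies exact counts, and their residues cost one more factor of $n$. For $k=1$, use §4 unchanged. This completes the proof of Proposition 2.

## Appendix B: Expansion of an Attention Step

We verify (5) and (6). Write $z_l=f_x^{\ell-1}(l,x_l)$ and $\delta_l=\delta_l^{\ell-1}$. In $x^j$, the probe $(i,x_i)$ has query $z=z_i+\delta_i$. The keys are $z_l+\delta_l$ for $l\ne j$, together with $\zeta'=f_{x^j}^{\ell-1}(p')$ at position $j$. Let $o'$ and $Z'$ be the resulting output and denominator. Let $\hat o$ be the output when $\zeta'$ is replaced by $\hat\zeta=z_j+\delta_j$.

**From $o_i$ to $\hat o$.** Move the query and keys along straight lines. The logits have first derivatives $\tilde O(1/n)$ and second derivatives $\tilde O(n^{-2})$ along this path. So each attention weight $\alpha_l$ has first derivative $\tilde O(\alpha_l/n)$ and second derivative $\tilde O(\alpha_l/n^2)$. Since the weights sum to 1, Taylor's theorem shows that $\hat o-o_i$ is linear in $\delta$ up to $\tilde O(n^{-2})$.

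Let $(J^\ell\delta)_i$ be this linear term plus the residual term $\delta_i$. It depends only on $x$ and $\delta$. By (2),

$$|(J^\ell\delta)_i|=\tilde O\big(|\delta_i|+\|\delta\|_\omega\big).$$

Since $\sum_i\omega_i=\tilde O(1)$, the map $J^\ell$ has norm $\tilde O(1)$.

**From $\hat o$ to $o'$.** Only key $j$ changes, so we have the exact identity

$$o'-\hat o=\frac{\exp(z^\top\mathbf W\zeta')\,(\mathbf V\zeta'-\hat o)-\exp(z^\top\mathbf W\hat\zeta)\,(\mathbf V\hat\zeta-\hat o)}{Z'}.$$

Position $j$ has weight $\tilde O(1/n)$ in both strings, and all other logits change by $\tilde O(1/n)$. So $Z'/Z_i=1+\tilde O(1/n)$, and each exponential in the display, divided by $Z'$, is $\tilde O(1/n)$.

Now replace $Z'$ by $Z_i$, and replace $z,\hat o,\zeta',\hat\zeta$ by $z_i,\ o_i,\ f_x^{\ell-1}(p'),\ f_x^{\ell-1}(p)$, respectively. Each vector moves by $\tilde O(1/n)$, by Lemma 3(a) and the previous calculation. The expression therefore changes by $\tilde O(n^{-2})$, and it becomes $b_i^\ell$ as defined in (6). ∎
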